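# The 1 − κ/e Threshold for Monotone Submodular Objectives on Regular Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of a rooted subtree with at most $K$ nodes from a complete $D$-ary tree with $N$ nodes. For additive weights, Satpathi, Baldassarre and Cevher stated a greedy approximation factor of $1-1/e$. We allow any normalized monotone submodular objective, given by a value oracle. If its total curvature is $\kappa$, then for every fixed $\varepsilon>0$ a deterministic algorithm obtains the factor $1-\kappa/e-\varepsilon$ in time $N^{O(1/\varepsilon)}$. Both the factor and the order of the exponent are optimal in the oracle model: for fixed $D\ge2$ and $\kappa>0$, and all sufficiently small $\varepsilon$, this guarantee requires $N^{\Omega(1/\varepsilon)}$ queries. For nonnegative additive weights on the same trees, we obtain the factor $1-\varepsilon$ in time $\tilde O(N+N/(K\varepsilon))$.

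## I. Introduction

The significant wavelet coefficients of many signals cluster along a rooted subtree, and model-based recovery algorithms repeatedly search for the best such subtree of a given size [2]. When the value of a subtree is the sum of its node weights, dynamic programming finds it exactly [3], [4]. When different nodes carry overlapping information, a submodular value is more appropriate, and these dynamic programs no longer apply.

Satpathi, Baldassarre and Cevher [1] cast the problem as submodular maximization under a submodular knapsack constraint. From a general bound of Iyer and Bilmes [5], they derived the factor $1-1/e$ for a greedy algorithm, which they implemented in nearly linear time for additive weights on regular trees. Section II-B shows that this greedy algorithm does not in fact attain the stated factor. We determine which factor can be attained on regular trees, for the whole class of objectives to which the general bound refers.

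The additive case has since received approximation schemes. Backurs, Indyk and Schmidt [6] obtained the factor $1-\varepsilon$ in nearly linear time for constant $\varepsilon$; see also Huang et al. [7]. Mucha, Węgrzycki and Włodarczyk [8] reduced the time to $\tilde O(N/\varepsilon)$.

Submodular objectives under connectivity constraints have mostly been studied on general graphs. There the known factors decay with the size or radius of the solution [9]–[11], as does the recent logarithmic guarantee for submodular orienteering [12]. We are not aware of an earlier valid constant factor for general monotone submodular objectives on regular trees. The curvature-dependent factor $1-\kappa/e-\varepsilon$ was obtained for matroids by Sviridenko, Vondrák and Ward [13], and for a linear knapsack constraint by Yoshida [14]. Rooted subtrees are neither kind of constraint.

In this paper, we first obtain $1-\kappa/e-\varepsilon$ for monotone submodular objectives on regular trees, in time $N^{O(1/\varepsilon)}$ for fixed $\varepsilon$ and without exceeding the budget. This is better than $1-1/e$ whenever $\kappa<1$ and $\varepsilon$ is small. We then prove a matching query lower bound for every fixed degree and every $\kappa>0$. Finally, for nonnegative additive weights on regular trees, we reduce the $N/\varepsilon$ term of [8] by a factor of $K$, up to logarithms. This gives the factor $1-1/K$ in nearly linear time.

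## II. Foundations

### A. Notation and basics

We work with a rooted tree on $[N]$, $N\ge2$, in which every node has at most $D$ children, where $D\ge2$. The group $\mathcal G_v$ consists of $v$ and its ancestors, and $H=\max_v|\mathcal G_v|$ is the height. The tree is *$D$-regular* if all internal nodes have $D$ children and all leaves have the same depth. In that case $D^H\le N^2$.

The closure of a node set $S$ is $\mathcal N(S)=\bigcup_{v\in S}\mathcal G_v$. A *rooted subtree* is a possibly empty set that equals its closure. There are at most $(eD)^L$ nonempty rooted subtrees with at most $L$ nodes. Indeed, listing the child indicators of the nodes in breadth-first order encodes each one by a string of $DL$ bits with fewer than $L$ ones.

The objective $g:2^{[N]}\to\mathbb R$ is monotone and submodular, with $g(\emptyset)=0$. An oracle returns $g(S)$ for any $S$. Oracle calls and arithmetic operations, including rounding, have unit cost. We write $g(v\mid S)=g(S\cup\{v\})-g(S)$ and $x^+=\max\{x,0\}$. The total curvature is

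$$\kappa=1-\min_{v:\,g(\{v\})>0}\frac{g(v\mid[N]\setminus\{v\})}{g(\{v\})}.$$

Following [13], we split

$$g=g_0+\ell,\qquad \ell(S)=\sum_{v\in S}g(v\mid[N]\setminus\{v\}).$$

Then $\ell$ is additive and nonnegative, $g_0$ is normalized, monotone and submodular, and $\ell(S)\ge(1-\kappa)g(S)$ for all $S$.

### B. The K-sparse tree problem

For $1\le K\le N$, the problem is

$$\mathrm{OPT}=\max\{g(R): R\text{ a rooted subtree},\ |R|\le K\}.\tag{1}$$

By monotonicity, this is the same as maximizing $g(S)$ subject to $|\mathcal N(S)|\le K$, the knapsack formulation in [1]. The objective used there agrees on rooted subtrees with an additive function, so it is the case $\kappa=0$ of (1).

The greedy rule analyzed in [1] adds an affordable group of largest gain. Consider the regular tree with $D=H=K$. Give weight $1$ to $K-1$ children of the root, weight $1.1$ to one leaf below the remaining child, and weight $0$ to all other nodes. The rule spends its entire budget on the path to that leaf, whereas $\mathrm{OPT}=K-1$ for $K\ge3$. Already on the quad-tree its ratio is $11/30<1-1/e$. The usual greedy analysis fails because the groups of the optimum cease to be affordable. We therefore make no use of that guarantee.

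Our results are the following.

**Theorem 1.** *Let $0<\varepsilon<1$, and let $g$ be normalized, monotone and submodular with curvature $\kappa$. A deterministic algorithm finds a rooted subtree $R$ with $|R|\le K$ and*

$$g(R)\ge(1-\kappa/e-\varepsilon)\,\mathrm{OPT}$$

*in time $C_\varepsilon N^{O(1)}D^{O(H/\varepsilon)}$, where $C_\varepsilon$ depends only on $\varepsilon$. On regular trees of any degree, this is $C_\varepsilon N^{O(1/\varepsilon)}$.*

**Theorem 2.** *Fix $D\ge2$, $0<\kappa\le1$ and $0<\varepsilon\le\kappa/25000$. Every sufficiently large $D$-regular tree has a budget $K$ with the following property. Suppose a randomized algorithm returns a feasible solution of expected value at least $(1-\kappa/e-\varepsilon)\mathrm{OPT}$ for every normalized monotone submodular objective of curvature at most $\kappa$. Then it makes at least $N^{1/(200\varepsilon)}$ value queries in the worst case.*

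Thus, for $\kappa>0$, no polynomial number of queries achieves $1-\kappa/e$ itself. In particular, exactly $1-1/e$ is unattainable for general monotone submodular objectives, even on binary trees.

**Theorem 3.** *For nonnegative additive weights on a regular tree and $0<\varepsilon<1$, a rooted subtree with $K$ nodes and weight at least $(1-\varepsilon)\mathrm{OPT}$ can be found in time $\tilde O(N+N/(K\varepsilon))$. Here $\tilde O$ hides powers of $\log(N/\varepsilon)$.*

### C. Relaxation

Both algorithms use the Lagrangian relaxation of the additive problem, a standard tool in tree approximation (see, e.g., [17]). Let $\ell$ be nonnegative and additive. For $\tau\ge0$, define from the leaves upward

$$\mu_\tau(v)=\ell(v)-\tau+\sum_{u\text{ child of }v}\mu_\tau(u)^+ .$$

Put $M_\tau=\mu_\tau(\text{root})^+$. The *price* of $v$ is $p_\tau(v)=(-\mu_\tau(v))^+\in[0,\tau]$, and prices extend additively to sets.

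For a rooted subtree $R$, let $\partial R$ be the set of nodes outside $R$ whose parent is in $R$, with $\partial\emptyset=\{\text{root}\}$. For a rooted subtree $A$, let

$$\varphi_A(\tau)=\max\{\ell(R)-\tau|R|: R\supseteq A\text{ a rooted subtree}\}.$$

This function is nonincreasing in $\tau$. The first lemma shows that the loss caused by forcing $A$ into the solution is additive over $A$.

**Lemma 1.** *Every rooted subtree $R$ satisfies*

$$\ell(R)-\tau|R|=M_\tau-p_\tau(R)-\sum_{v\in\partial R}\mu_\tau(v)^+ .\tag{2}$$

*Consequently, $\varphi_A(\tau)=M_\tau-p_\tau(A)$.*

*Proof.* We have $\ell(v)-\tau=\mu_\tau(v)^+-p_\tau(v)-\sum_{u\text{ child of }v}\mu_\tau(u)^+$. Summing over $v\in R$ gives (2), and hence $\varphi_A(\tau)\le M_\tau-p_\tau(A)$. For equality, start from $A$ and add boundary nodes with $\mu_\tau>0$ until none is left. The added nodes have price zero, and the last sum in (2) then vanishes. ∎

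**Lemma 2.** *Let $A$ be a rooted subtree with $|A|\le K$. Let $\tau^*$ be the least $\tau\ge0$ at which some maximizer for $\varphi_A(\tau)$ has at most $K$ nodes. Then some rooted subtree $R\supseteq A$ has $|R|=K$ and*

$$\ell(R)\ge\varphi_A(\tau^*)+\tau^*(K-H).$$

*Proof.* The set $A$ is a maximizer when $\tau\ge\max_v\ell(v)$. By finiteness and continuity, $\tau^*$ exists. At $\tau^*$ there is a maximizer $R^-$ with at most $K$ nodes. There is also a maximizer $R'$ with at least $K$ nodes: take the whole tree if $\tau^*=0$, and a limit of maximizers from the left otherwise. The relaxed objective is additive and $R^-\cap R'$ is admissible, so $R^+=R^-\cup R'$ is a maximizer too.

Add the nodes of $R^+\setminus R^-$ to $R^-$ in depth-first preorder until there are $K$ nodes. Call the result $R$, and let $Z=R\setminus R^-$. If $Z$ is empty, we are done.

Otherwise let $x$ be the last node added. If $u\in Z\setminus\mathcal G_x$, all descendants of $u$ in $R^+$ also lie in $Z\setminus\mathcal G_x$. Deleting $Z\setminus\mathcal G_x$ from $R^+$ therefore leaves a rooted subtree containing $A$. Optimality of $R^+$ gives $\ell(Z\setminus\mathcal G_x)\ge\tau^*|Z\setminus\mathcal G_x|$. The at most $H$ other nodes of $Z$ each contribute at least $-\tau^*$ to the relaxed objective. Hence $\ell(R)-\tau^*K\ge\varphi_A(\tau^*)-\tau^*H$. ∎

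## III. A block algorithm for hierarchical sparsity

This section proves Theorem 1. We select whole rooted subtrees with $O(H/\varepsilon)$ nodes, called blocks. On a regular tree they can be enumerated, and paying for a separate root path in each block wastes only an $O(\varepsilon)$ fraction of the budget. Cutting an optimal tree into small pieces is a familiar step in connected submodular maximization [9], [11].

The remaining difficulty is that blocks overlap, so $\ell$ is not additive over blocks and the method of [13] does not apply directly. We instead choose blocks for $g_0$ alone, while limiting their prices. A final dynamic program then recovers almost all of the optimum's additive value. We impose the price limits through a partition matroid, in the spirit of the reduction from knapsack constraints in [18].

We use the following result of Buchbinder and Feldman [15]. *For every $\eta>0$, a deterministic algorithm maximizes a nonnegative monotone submodular function over a matroid on $n$ elements within a factor $1-1/e-\eta$, in time $O_\eta(n^{O(1)})$.*

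### A. The algorithm

Let $\eta=1/\lceil10/\varepsilon\rceil$. If $K<H/\eta$, we enumerate all feasible subtrees and return the best. Otherwise, set

$$m=\lfloor\eta K/H\rfloor,\qquad s=\lfloor(1-6\eta)K/m\rfloor,\qquad L=s+H.$$

Then

$$H\le mH\le\eta K,\quad (1-7\eta)K\le ms\le(1-6\eta)K,\quad mL\le(1-5\eta)K,\quad L\le 2H/\eta.\tag{3}$$

A *block* is a nonempty rooted subtree with at most $L$ nodes.

By dynamic programming [3], [4], compute the largest value $\gamma$ of $\ell$ on a feasible subtree. Note that $\gamma\le\mathrm{OPT}$. Define

$$\Gamma=\{j\eta\gamma/K: j=1,\dots,\eta^{-2}\}$$

if $\gamma>0$, and $\Gamma=\emptyset$ otherwise. The *type* of a block $X$ is the vector

$$\big(\lceil p_\tau(X)/(\tau H)\rceil\big)_{\tau\in\Gamma}.$$

By (3), there are at most $Q=(2/\eta+1)^{1/\eta^2}$ types. Put $z=\max\{1,\lfloor\eta m/Q\rfloor\}$. A *quota* assigns a nonnegative multiple of $z$ to each type, with total at most $(1+\eta)m$.

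For every quota we perform two steps.

1. **Selection.** The families of blocks that respect the quota form a partition matroid. The map $\mathcal X\mapsto g_0(\bigcup_{X\in\mathcal X}X)$ is monotone and submodular. Maximize it by [15] with accuracy $\eta$, and let $A$ be the union of the selected blocks.
2. **Completion.** By dynamic programming with $A$ contracted, find a rooted subtree $R\supseteq A$ with $|R|\le K$ that maximizes $\ell(R)$.

Completion is possible because

$$|A|\le(1+\eta)mL\le(1-4\eta)K.\tag{4}$$

We return the completed subtree with the largest value of $g$.

### B. Approximation factor

*a) Cutting the optimum.* Let $O$ be an optimal subtree with exactly $K$ nodes, listed in preorder as $o_1,\dots,o_K$. Put $\alpha=1-1/e-\eta$ and $\tilde g=\alpha g_0+\ell$. By submodularity, every $I\subseteq O$ satisfies

$$\tilde g(I)\ge\sum_{o_i\in I}\tilde g(o_i\mid\{o_1,\dots,o_{i-1}\}).$$

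Averaging over the $K$ cyclic intervals of length $ms$, we find one, $I$, with

$$\tilde g(I)\ge\frac{ms}{K}\,\tilde g(O)\ge(1-7\eta)\,\tilde g(O).\tag{5}$$

Closing a cyclic interval adds only ancestors of its first node. This holds because the descendants of any node are consecutive in preorder, and every prefix of the order is closed.

Cut $I$ into $m$ consecutive intervals of length $s$. Their closures $X_1^*,\dots,X_m^*$ are therefore blocks. Likewise, $|\mathcal N(I)|\le ms+H\le(1-5\eta)K$. Applying (2) to $\mathcal N(I)$ gives, for every $\tau\ge0$,

$$\sum_{j=1}^m p_\tau(X_j^*)\le p_\tau(\mathcal N(I))+\tau mH\le M_\tau-\ell(I)+\tau(1-4\eta)K.\tag{6}$$

*b) Selection.* Count the indices $j$ for which $X_j^*$ has each type, and round each count up to a multiple of $z$. The total increases by at most $Q(z-1)\le\eta m$, so the result is a quota. Let $A$ and $R$ be the sets computed for it. The family $\{X_j^*\}$ respects the quota and covers $I$, so

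$$g_0(R)\ge g_0(A)\ge\alpha g_0(I).\tag{7}$$

All but at most $\eta m$ of the selected blocks can be matched to distinct indices $j$ of the same type. For $\tau\in\Gamma$, a matched block has price at most $p_\tau(X_j^*)+\tau H$. An unmatched block has price at most $\tau L$. Since prices are nonnegative, (3) and (6) yield

$$p_\tau(A)\le\sum_jp_\tau(X_j^*)+\tau mH+\tau\eta mL\le M_\tau-\ell(I)+\tau(1-2\eta)K.$$

By Lemma 1,

$$\varphi_A(\tau)\ge\ell(I)-\tau(K-H)\qquad\text{for all }\tau\in\Gamma.\tag{8}$$

*c) Completion.* We claim that

$$\ell(R)\ge\ell(I)-\eta\gamma.\tag{9}$$

If $\gamma=0$, then $\ell(I)=0$ and (9) is immediate. Otherwise take $\tau^*$ from Lemma 2. Since $\varphi_A(\tau^*)\ge-\tau^*|A|$, that lemma and (4) give

$$\gamma\ge\ell(R)\ge\tau^*(K-H-|A|)\ge\tau^*\eta K.$$

Thus $\tau^*\le\max\Gamma$, and some $\tau\in\Gamma$ satisfies $\tau^*\le\tau\le\tau^*+\eta\gamma/K$. Lemma 2, the monotonicity of $\varphi_A$, and (8) now give

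$$\ell(R)\ge\varphi_A(\tau)+\tau^*(K-H)\ge\ell(I)-(\tau-\tau^*)K\ge\ell(I)-\eta\gamma.$$

*d) Combining the bounds.* By (5), (7) and (9),

$$g(R)\ge\tilde g(I)-\eta\,\mathrm{OPT}\ge\tilde g(O)-8\eta\,\mathrm{OPT}.$$

Moreover,

$$\tilde g(O)=\alpha g(O)+(1-\alpha)\ell(O)\ge\big(1-(1-\alpha)\kappa\big)\mathrm{OPT}\ge(1-\kappa/e-\eta)\mathrm{OPT}.$$

Since $9\eta\le\varepsilon$, the stated factor follows.

### C. Complexity

There are at most $(eD)^{2H/\eta}=D^{O(H/\varepsilon)}$ blocks, and they can be generated by adding one node at a time. The same bound covers the enumeration used when $K<H/\eta$.

Since $z\ge\eta m/(2Q)$, there are at most $(4Q/\eta+1)^Q$ quotas, a number depending only on $\varepsilon$. Each quota requires one matroid optimization and one polynomial-time dynamic program. This proves Theorem 1. ∎

The resulting constant $C_\varepsilon$ is very large, and we make no claim of practicality for this algorithm.

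## IV. A matching query lower bound

We now prove Theorem 2. The instances hide information at two levels: which regions of the tree are valuable, and which paths inside a region are valuable. An algorithm that cannot find the paths must either accept diminishing returns inside a region or pay for entering too many regions.

### A. The instances

Set

$$s=\lfloor1/(40\varepsilon)\rfloor,\quad t=24s,\quad k=100s^2,\quad B=kt,\quad \sigma=st,\quad b=\lceil\log_Dt\rceil .$$

Then $s\ge600/\kappa$ and $\sigma/B=1/(100s)$. These quantities are constants. Let $a$ be the largest integer with $3a+b\le H-1$, and put $n=D^a$. For large trees, $a>tb$, $n\ge k$ and $N\le n^4$.

The root has depth zero. From the $i$-th node at depth $a$, follow first children for $a$ steps. We call these $a$ new nodes the $i$-th *entry path*. Fix $t$ nodes lying $b$ levels below its end. The *region* $V_i$ consists of their descendants in the next $a$ levels. All regions and entry paths are pairwise disjoint.

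Below each of these $t$ nodes, choose independently a uniformly random downward path with $a$ nodes. Their union $P_i\subseteq V_i$ has $ta$ nodes. Independently, choose a uniformly random $k$-subset $J\subseteq[n]$. The budget is

$$K=k(t+3)a.$$

The closure of $\bigcup_{i\in J}P_i$ has at most $1+k(2a+tb+ta)\le K$ nodes.

*a) Inside a region.* Let $q(x)=((x-s)^+)^2/(8t)$. For a set $S$, write $x_i=|S\cap V_i|/a$ and $u_i=|S\cap P_i|/a$. Define

$$\psi_i(S)=\begin{cases}\min\{t,\ x_i-q(x_i)+q(u_i)\},&x_i\le2t,\\ t,&x_i>2t.\end{cases}$$

For $u,w\ge0$ with $u+w\le2t$, the function $u+w-q(u+w)+q(u)$ has partial derivatives

$$1-q'(u+w)+q'(u)\qquad\text{and}\qquad1-q'(u+w).$$

Both lie in $[1/2,1]$. Both are nonincreasing in each variable, because $q'$ is nondecreasing and convex. In particular, the function is at least $t$ when $u+w=2t$. Truncation at $t$ preserves diminishing gains, and all gains vanish once $x_i\ge2t$. Hence $\psi_i$ is monotone and submodular, with gains at most $1/a$. Also $\psi_i(P_i)=t$.

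*b) Across regions.* We use a continuous form of the hidden-set construction of Nemhauser and Wolsey [16]. With $B'=B-\sigma$, let

$$\Phi(y)=\begin{cases}y,&y\le\sigma,\\ B-B'e^{-(y-\sigma)/B'},&y\ge\sigma,\end{cases}
\qquad
F(u,w)=\begin{cases}\Phi(u+w),&u\le\sigma,\\ B-(B-u)e^{-w/B'},&\sigma\le u\le B.\end{cases}$$

Direct differentiation gives

$$\partial_uF=\Phi'(\min\{u,\sigma\}+w),\qquad \partial_wF=\partial_uF\cdot\min\{1,(B-u)/B'\}.$$

Both derivatives lie in $[0,1]$ and are nonincreasing in each variable. Also $F(u,w)\ge\Phi(u+w)$, since equality holds at $u=0$ and $\partial_uF\ge\Phi'(u+w)$.

The objective is

$$g(S)=\kappa\min\Big\{B',\ F\Big(\sum_{i\in J}\psi_i(S),\sum_{i\notin J}\psi_i(S)\Big)\Big\}+(1-\kappa)\sum_ix_i.$$

Adding a node raises at most one argument of $F$, by an amount that is nonincreasing in $S$. The properties of the derivatives therefore make $g$ monotone and submodular, and $g(\emptyset)=0$.

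Gains of region nodes lie in $[(1-\kappa)/a,1/a]$, and all other gains are zero. Thus the curvature is at most $\kappa$. Since $F(B,0)=B$, the hidden solution shows that

$$\mathrm{OPT}\ge B'.\tag{10}$$

### B. A query rarely detects the hidden sets

Let $\bar\psi(x)=\min\{t,x-q(x)\}$ for $x\le2t$, and $\bar\psi(x)=t$ otherwise. This function is concave and nondecreasing. Define

$$\bar g(S)=\kappa\min\Big\{B',\ \Phi\Big(\sum_i\bar\psi(x_i)\Big)\Big\}+(1-\kappa)\sum_ix_i.$$

This is also a normalized monotone submodular function of curvature at most $\kappa$. It does not depend on the random choices.

**Lemma 3.** *For sufficiently large $a$, every fixed set $S$ satisfies $\Pr[g(S)\ne\bar g(S)]\le n^{2-s}$.*

*Proof.* We have $\psi_i(S)=\bar\psi(x_i)$ unless $x_i<2t$ and $u_i>s$. Suppose $x_i<2t$. If one of the random paths in $V_i$ contains $j\ge1$ nodes of $S$, it contains a node of $S$ at least $j$ levels below its starting point. This has probability at most $2ta\,D^{-j}$, a bound that is also valid for $j=0$.

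The $t$ paths are independent. Summing over their possible intersection sizes gives

$$\Pr[u_i>s]\le\big(2ta(a+1)\big)^tD^{-sa}.$$

Thus $\psi_i(S)=\bar\psi(x_i)$ for all $i$, except with probability at most $(2ta(a+1))^tn^{1-s}$.

Let $Y=\sum_i\bar\psi(x_i)$, which is not random. Define the constant $Y_0$ by $\Phi(Y_0)=B'$. If $Y\ge Y_0$, then outside the exceptional event both minima equal $B'$, because $F(u,w)\ge\Phi(u+w)$.

If $Y<Y_0$, then $S$ meets at most $aY_0$ regions, since each region it meets contributes at least $1/a$ to $Y$. The probability that $J$ contains at least $s$ of them is at most $(aY_0k/n)^s$. Outside both exceptional events, the first argument of $F$ is at most $st=\sigma$, so $F=\Phi(Y)$.

The total failure probability is at most $n^{1-s}$ times a fixed polynomial in $a$. Since $n=D^a$, the lemma follows. ∎

### C. The value of an uninformed solution

**Lemma 4.** *Every rooted subtree $S$ with $|S|\le K$ satisfies*

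$$\bar g(S)\le\Big(1-\frac\kappa e-\frac1{20s}\Big)B'.$$

*Proof.* The set $S$ contains the entry path of every region it meets. Hence

$$\sum_{i:\,x_i>0}(1+x_i)\le k(t+3)=B\Big(1+\frac1{8s}\Big).\tag{11}$$

Using the tangent at $y=B$, we have

$$\Phi(y)\le\sigma+B(1-e^{-y/B})\le\sigma+(1-2/e)B+y/e.$$

Put $\beta=1-\kappa+\kappa/e\in[1/e,1]$ and $\theta(x)=\beta x-(\kappa/e)(x-\bar\psi(x))$. Then

$$\bar g(S)\le\sigma+\kappa(1-2/e)B+\sum_{i:\,x_i>0}\theta(x_i).\tag{12}$$

We claim that $\theta(x)\le\beta(1+x)\frac{2s}{2s+1}$. For $x\le2s$, this follows from $\theta(x)\le\beta x$. For $x>2s$, concavity of $\bar\psi$ gives

$$\frac{x-\bar\psi(x)}x\ge\frac{q(2s)}{2s}=\frac1{384}.$$

So $\theta(x)\le\beta x\,(1-\kappa/(384e))$, and the claim follows from $s\ge600/\kappa$.

By (11), the sum in (12) is at most $\beta B\frac{8s+1}{8s+4}\le\beta B(1-\frac1{4s})$. Therefore

$$\frac{\bar g(S)}B\le1-\frac\kappa e-\frac1{11s}+\frac1{100s}.$$

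Dividing by $B'/B=1-1/(100s)$ increases the right side by at most $2/(100s)$. Finally, $1/11-3/100>1/20$. ∎

*Proof of Theorem 2.* Suppose the algorithm makes at most $T$ queries. Fix its random bits and run it on $\bar g$. By Lemma 3, the functions $g$ and $\bar g$ agree on all queried sets and on the output, except with probability $(T+1)n^{2-s}$. When they agree, the run on $g$ is identical.

By (10) and Lemma 4, the ratio averaged over instances and random bits is at most

$$1-\frac\kappa e-\frac1{20s}+(T+1)n^{2-s}.$$

Since $1/(20s)\ge2\varepsilon$, the assumed guarantee forces $T+1\ge\varepsilon n^{s-2}$. For large trees this gives

$$T\ge n^{s-3}\ge N^{(s-3)/4}\ge N^{1/(200\varepsilon)}.\qquad∎$$

## V. Efficient implementation and complexity analysis for additive weights

We finish with Theorem 3, so $g=\ell$. As in [6], we run the tree dynamic program with approximate convolutions. The gain comes from approximating the distance to the Lagrangian bound, which is only $O(H/K)\cdot\mathrm{OPT}$, instead of the weight itself.

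We use [8, Theorem 1.7]. *Given two sequences of at most $n$ positive integers bounded by $W$, all entries of their $(\min,+)$-convolution can be approximated from above within a factor $1+\delta$ in time $\tilde O((n/\delta)\log W)$.* Rounding the estimates down makes them integers and preserves this guarantee.

If $K\le2H$, the exact $O(NK)$ dynamic program (see [6]) suffices, because $H=O(\log N)$. Assume $K>2H$, and let $w$ be the largest weight, which we may take to be positive. Then $w\le\mathrm{OPT}$.

*a) Choosing the multiplier.* Apply Lemma 2 with $A=\emptyset$. It gives $\tau^*\in[0,w]$ with

$$\mathrm{OPT}\ge M_{\tau^*}+\tau^*(K-H)\ge\tau^*K/2.$$

For any $\tau$, the procedure in Lemma 1 finds the smallest maximizer in $O(N)$ time. Its size is nonincreasing in $\tau$. Thus $O(\log K)$ bisection steps find $\tau\in[\tau^*,\tau^*+w/K^2]$.

For a rooted subtree $R$ with $K$ nodes, define its *deficit* as $d(R)=M_\tau+\tau K-\ell(R)$. Since $M_\tau\le M_{\tau^*}$, the least deficit satisfies

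$$d^*=M_\tau+\tau K-\mathrm{OPT}\le\tau^*H+w/K\le\frac{3H}K\,\mathrm{OPT}.\tag{13}$$

*b) The dynamic program.* By (2), $d(R)$ is a sum of at most $N$ nonnegative terms of the form $p_\tau(v)$ or $\mu_\tau(v)^+$. Round each such number up to the nearest positive multiple of $\varepsilon w/(4N)$, obtaining $\hat p(v)$ and $\hat\mu(v)$. Every deficit increases by at most $\varepsilon\,\mathrm{OPT}/4$. After scaling, all values are positive integers bounded by a polynomial in $N/\varepsilon$.

The least rounded deficit is $E_{\rm root}[K]$, where

$$E_v[0]=\hat\mu(v),\qquad E_v[j]=\hat p(v)+\min_{\sum_uj_u=j-1}\ \sum_{u\text{ child of }v}E_u[j_u],$$

and $j$ ranges from $1$ to the number of nodes in the full subtree at $v$.

We combine the children of each node by balanced pairwise convolutions. This takes at most $\Delta=H\lceil\log_2D\rceil=O(\log N)$ rounds, and the tables in each round have total length $O(N)$.

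Let $\delta=\min\{1,\varepsilon K/(6H)\}$, and approximate every convolution within $1+\delta/(2\Delta)$. All entries are nonnegative, so the accumulated factor is at most $1+\delta$. The total time is $\tilde O(N/\delta)=\tilde O(N+N/(K\varepsilon))$.

*c) Recovering the subtree.* Trace back from index $K$ at the root. At each convolution, scan for the best split in the two computed input tables. This takes $O(N\Delta)$ time. Because the estimates are from above, it gives a $K$-node rooted subtree $R$ whose rounded deficit is at most the computed root entry. By (13),

$$d(R)\le(1+\delta)\Big(d^*+\frac\varepsilon4\mathrm{OPT}\Big)\le d^*+\varepsilon\,\mathrm{OPT}.$$

Since $d(R)-d^*=\mathrm{OPT}-\ell(R)$, Theorem 3 follows. ∎
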